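# Polynomial Newton Complexity of Variable-Penalty Hyperbolic Augmented Lagrangian Algorithms for Convex Problems with Quadratic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The hyperbolic augmented Lagrangian algorithm (HALA) is a method of multipliers that uses no barrier. We bound its complexity on convex problems with $m$ inequality constraints when the penalty parameter varies by an explicit rule. If the objective and constraints are linear or quadratic, an iteration is one full Newton step followed by a multiplier update. For general convex data, the Newton step is replaced by a fixed-factor reduction of the subproblem gap. Let $\mathcal L$ denote a factor logarithmic in the inverse accuracy and in the magnitudes of the data and the starting point.

With the original multiplier formula, $O(m\mathcal L^2)$ iterations suffice, provided the initial multipliers have a finite dual value and dominate an optimal multiplier. Multiplying that formula by the square of the golden ratio gives the interior-point order $O(\sqrt m\,\mathcal L)$, on an auxiliary problem built from a ball containing a solution. Another variant attains this order on every feasible problem, with no constraint qualification, from any primal point and any positive multipliers with finite dual value. Arithmetic is exact, and the absolute constants are large.

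**Keywords** Hyperbolic augmented Lagrangian · Method of multipliers · Newton's method · Polynomial complexity · Convex problem

**Mathematics Subject Classification** 90C25 · 90C20 · 90C60 · 65K05

## 1 Introduction

Consider the problem

$$\min\{f(x)\mid g_i(x)\ge 0,\ i=1,\dots,m\},\tag{1.1}$$

where $f$ is convex and each $g_i$ is concave on $\mathbb R^n$.

Interior-point methods solve its linear and quadratically constrained instances in $O(\sqrt m\log(1/\varepsilon))$ Newton steps from a central starting point (see [16] and [12]). From an infeasible start, the classical bound for linear programming has $m$ in place of $\sqrt m$ (see [9] and [18]). The order $\sqrt m$ is recovered by introducing artificial variables (see [24] and [5]).

Multiplier methods need neither a feasible nor a central point. Their linear rates, however, usually depend on regularity constants of the problem, as in the quadratic method [17] and the Newton modified barrier method [8]. The recent Newton complexity bounds of Laude [6] for Bregman augmented Lagrangian methods likewise use metric subregularity.

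Polynomial bounds are known for several related schemes. These include an interior-point method combined with the proximal method of multipliers [15], and path-following methods that apply smoothing functions to the primal-dual system (see [23] and [1]). De Marchi, Malitsky and Taylor [2] show that the proximal method with a logarithmic barrier has slightly worse complexity than interior-point methods.

**A Polynomial Multiplier Method**

Xavier introduced the hyperbolic penalty (see [22]) and an associated multiplier method with a variable penalty parameter [21]. Mallma Ramirez, Maculan, Xavier and Xavier [7] study the version with a fixed parameter, called HALA. They prove optimality of limit points, assuming that the primal sequence converges to a feasible point. They also point out that the smoothness of the hyperbolic Lagrangian suits second-order methods. This raises the question of how many Newton steps the method needs.

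A fixed parameter gives only sublinear convergence (Example 5.1), so we let it vary. We obtain the following bounds. When the data are linear or quadratic, each iteration is a single Newton step without line search.

| Multiplier update | Assumptions | Iterations | Result |
|---|---|---|---|
| original | $\lambda^0$ has finite dual value and dominates an optimal multiplier | $O(m\mathcal L^2)$ | Theorem 4.1 |
| original, times $1+10^{-6}/m$ | feasible problem, $\lambda^0$ has finite dual value | $O(m\mathcal L)$ | Theorem 4.2 |
| reciprocal, times $1+10^{-6}/\sqrt m$ | feasible problem, $\lambda^0$ has finite dual value | $O(\sqrt m\,\mathcal L)$ | Theorem 4.2 |
| original, times $(3+\sqrt5)/2$ | a ball containing a solution is known, and an auxiliary problem is solved | $O(\sqrt m\,\mathcal L)$ | Corollary 4.1 |

In the first three rows the primal start is arbitrary and the output is a weighted average of the iterates. No error-bound constant or Slater point appears in any row. Theorem 4.3 adds bounds on dual accuracy in which $m$ is replaced by a divergence between the initial and target multipliers.

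The order $\sqrt m$ equals the classical interior-point order and does not improve it. We know of no earlier polynomial bound for HALA, or for another barrier-free method that alternates a primal Newton step with its usual multiplier formula.

Several ideas come from earlier work.

- Averaging the primal iterates is standard (see [20]).
- The reciprocal update is the multiplier form of the proximal method with Burg's entropy (see [4] and [2]).
- For short steps, the multiplier iteration resembles Dikin's affine scaling [3]. Theorem 4.1 parallels the bound for primal-dual affine scaling in [10].
- Tying the proximal parameter to the step length follows [11].
- The Cauchy–Schwarz argument in (3.10) is a discrete relative of the path-length estimate in [13].

Section 2 collects the assumptions and the properties of the hyperbolic penalty. Section 3 states and studies the algorithm, and Section 4 proves the complexity results. Section 5 gives two illustrations. Sections 6 and 7 contain conclusions and open questions.

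## 2 Preliminaries

We call (1.1) problem (P) and denote its infimum by $f^*$. Throughout, $m\ge1$, and $f,-g_1,\dots,-g_m$ are convex and continuously differentiable. We say that (P) has *quadratic data* if all these functions are polynomials of degree at most two.

Products, quotients and scalar functions of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. The norm is Euclidean, and $\|z\|_Q=(z^TQz)^{1/2}$ for $Q\succeq0$. For $\mu\ge0$ put

$$L(x,\mu)=f(x)-\langle\mu,g(x)\rangle,\qquad \Phi(\mu)=\inf_xL(x,\mu),\qquad G(x,\mu)=L(x,\mu)-\Phi(\mu).$$

Weak duality gives $\Phi(\mu)\le f^*$. The following assumptions are used where stated.

**H1.** Problem (P) is feasible.

**H2.** The initial multiplier $\lambda^0>0$ satisfies $\Phi(\lambda^0)>-\infty$.

**H3.** There is $\lambda^*\ge0$ with $\Phi(\lambda^*)=f^*$. In this case we put $W=\sum_i\lambda_i^*/\lambda_i^0$.

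Assumption H2 holds for every $\lambda^0>0$ if $f$ or some $-g_i$ is strongly convex. It can therefore be arranged by appending a constraint $R^2-\|x\|^2\ge0$ that some solution satisfies. This preserves $f^*$, H3 and quadratic data.

### 2.1 Hyperbolic Penalty

The hyperbolic penalty is $-\lambda y+\sqrt{(\lambda y)^2+\tau^2}=\tau h(\lambda y/\tau)$, where

$$h(s)=\sqrt{1+s^2}-s,\qquad \psi(s):=-h'(s)=1-\frac{s}{\sqrt{1+s^2}}.$$

We have $\psi'(s)=-(1+s^2)^{-3/2}$ and $\psi''(s)=3s(1+s^2)^{-5/2}$. Direct calculation gives the following properties.

**P1)** $|\psi'|\le1$ and $|\psi''|\le1$ on $\mathbb R$. On $[-0.8,0.8]$ we have $0.37\le\psi\le1.63$ and $-\psi'\ge4/9$.

**P2)** $1/\psi(s)=1+s^2+s\sqrt{1+s^2}\le1+s+s^2+|s|^3/2$.

**P3)** For $r\in[0,2]$ let $Y(s,r)=h(s)+rs-\sqrt{r(2-r)}$. Both $Y$ and $\partial_rY$ vanish at $r=\psi(s)$, and $\partial_r^2Y=(r(2-r))^{-3/2}$. Hence

$$Y(s,r)\ge\tfrac12(r-\psi(s))^2.$$

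If $r$ and $\psi(s)$ lie in $[1/3,5/3]$, then also $Y(s,r)\le1.21(r-\psi(s))^2$.

**P4)** Let $\varphi=(1+\sqrt5)/2$, $a_*=\varphi^{-1/2}=0.786\ldots$ and $\chi(s)=\varphi^2s\psi(s)$. Then $\psi(a_*)=\varphi^{-2}$ and $\psi'(a_*)=-\varphi^{-3/2}$. Thus $\chi(a_*)=a_*$ and $\chi'(a_*)=0$. Moreover, $|\chi''|\le8$ on $[0,0.8]$.

## 3 Hyperbolic Augmented Lagrangian

For $\lambda>0$ and $\tau>0$, the hyperbolic augmented Lagrangian of [7] is

$$L_H(x,\lambda,\tau)=f(x)+\tau\sum_{i=1}^mh\big(\lambda_ig_i(x)/\tau\big).$$

All the variants below use this function unchanged.

### 3.1 Algorithm

The parameters are $\alpha\in(0,10^{-4}]$, $\theta\in[0,\alpha/(100\sqrt m)]$, and one of two update functions:

- the *hyperbolic* update $\sigma=\psi$, for which we set $\omega=26\alpha^2$;
- the *reciprocal* update $\sigma(s)=1/(1+s)$, for which we set $\omega=0$.

Put $\kappa=(1+\theta)/(1+\omega)$.

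**Step 1.** Take any $x^0$ and any $\lambda^0$ satisfying H2. Choose $\Delta>0$ with
$$\Delta\ge\max\{\|\lambda^0g(x^0)\|,\ 40\,G(x^0,\lambda^0)\}.$$
Set $\tau_0=\Delta/\alpha^2$ and $k=0$.

**Step 2** (primal update). With $F=L_H(\cdot,\lambda^k,\tau_k)$, do one of the following.

- **(N)** If the data are quadratic, solve $\nabla^2F(x^k)d=-\nabla F(x^k)$ and set $x^{k+1}=x^k+d$.
- **(R)** For any data, find $x^{k+1}$ with $F(x^{k+1})-\inf F\le10^{-5}\,(F(x^k)-\inf F)$.

**Step 3** (dual update). Set
$$\lambda^{k+1}=(1+\theta)\,\lambda^k\,\sigma(t^k),\qquad t^k=\lambda^kg(x^{k+1})/\tau_k.$$

**Step 4** (penalty update). Set
$$\tau_{k+1}=\max\big\{\tau_k/2,\ \|\lambda^{k+1}g(x^{k+1})\|/\alpha\big\}.$$

**Step 5.** Increase $k$ by one and return to Step 2.

After $j\ge1$ iterations, the averaged point is

$$\bar x^j=\frac1{T_j}\sum_{k<j}\frac{\kappa^k}{\tau_k}x^{k+1},\qquad T_j=\sum_{k<j}\frac{\kappa^k}{\tau_k}.$$

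With $\sigma=\psi$ and $\theta=0$, Step 3 is exactly the multiplier formula of [7]. The reciprocal update replaces $\sqrt{(\lambda_ig_i)^2+\tau^2}$ in that formula by $\lambda_ig_i+\tau$.

### 3.2 Study of the Algorithm

After an inexact step, $\Phi(\lambda^k)$ may equal $-\infty$. We therefore measure dual progress at a nearby vector.

**Definition 3.1** Let $a\in\{0,a_*\}$. A triple $(x,\lambda,\tau)$ with $\lambda>0$ and $\tau>0$ is *$a$-admissible*, with *certificate* $\mu$, if

$$\Big\|\frac{\lambda g(x)}\tau-a\mathbf 1\Big\|\le\alpha,\qquad \Big\|\frac\mu\lambda-\psi(a)\mathbf 1\Big\|\le\frac\alpha{40},\qquad G(x,\mu)\le\frac{\alpha^2\tau}{40}.\tag{3.1}$$

For $a=0$ this imposes neither feasibility nor centrality. In particular, Step 1 produces a $0$-admissible triple with certificate $\lambda^0$.

**Lemma 3.1** *Let $\alpha\le10^{-4}$ and let $(x,\lambda,\tau)$ be $a$-admissible. Then Step 2 is well defined. If $x^+$ is its result and $t^+=\lambda g(x^+)/\tau$, there is $\mu^+>0$ with*

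$$\|t^+-a\mathbf 1\|\le5\alpha,\qquad \Big\|\frac{\mu^+}\lambda-\psi(t^+)\Big\|\le\frac\alpha{100},\qquad G(x^+,\mu^+)\le\frac{\alpha^2\tau}{100}.\tag{3.2}$$

*Proof.* Replace $f$ by $f/\tau$, $g$ by $\lambda g/\tau$, and each multiplier vector $\nu$ by $\nu/\lambda$. This changes neither Step 2 nor the assertions, so we may assume $\tau=1$ and $\lambda=\mathbf 1$.

Put $t=g(x)$ and $p=\psi(t)$. By (3.1) and P1,

$$|t_i|\le0.79,\qquad p_i,\mu_i\in[1/3,5/3],\qquad\|\mu-p\|\le1.025\alpha.$$

*Case (N).* Let $Q_0=\nabla^2f$, $Q_i=-\nabla^2g_i$ and $Q(\nu)=Q_0+\sum_i\nu_iQ_i$. Let $J$ be the Jacobian of $g$ at $x$, and let $\Sigma=\operatorname{diag}(-\psi'(t_i))$, so that $\frac49I\preceq\Sigma\preceq I$. Then

$$\nabla F(x)=\nabla_xL(x,\mu)+J^T(\mu-p),\qquad H:=\nabla^2F(x)=Q(p)+J^T\Sigma J.$$

For any $z$, the quadratic $s\mapsto L(x+sz,\mu)$ is bounded below by $\Phi(\mu)$. Hence

$$|\langle\nabla_xL(x,\mu),z\rangle|\le\sqrt{2G(x,\mu)}\,\|z\|_{Q(\mu)}.$$

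Since $Q(\mu)\preceq1.01\,Q(p)$ and $\|Jz\|\le1.5\|z\|_H$, we obtain

$$|\langle\nabla F(x),z\rangle|\le(0.23+1.54)\alpha\|z\|_H\le1.8\alpha\|z\|_H .$$

Thus $\nabla F(x)$ is orthogonal to $\ker H$, and the Newton system is solvable. Every solution $d$ satisfies $\|d\|_H\le1.8\alpha$ and $\|Jd\|\le2.7\alpha$.

We have $t^+=t+Jd-c$, where $c_i=\frac12d^TQ_id\ge0$. Because $p_i\ge1/3$,
$$\|c\|\le\sum_ic_i\le\tfrac32\|d\|_{Q(p)}^2\le5\alpha^2.$$
This gives the first inequality of (3.2).

Define $\mu^+=p-\Sigma Jd$. By P1 and Taylor's formula,
$$\|\mu^+-\psi(t^+)\|\le\tfrac12\|Jd\|^2+\|c\|\le9\alpha^2,$$
which gives the second inequality.

For the third, the Newton equation yields
$$\nabla_xL(x^+,\mu^+)=\nabla F(x)+J^T\Sigma Jd+Q(\mu^+)d=\sum_i(\mu_i^+-p_i)Q_id.$$
Here $|\mu_i^+-p_i|\le2.7\alpha\le9\alpha p_i$. Hence $\mu^+>0$ and $Q(\mu^+)\succeq\frac12Q(p)$. By the Cauchy–Schwarz inequality, for every $z$,

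$$L(x^+,\mu^+)-L(x^++z,\mu^+)\le9\alpha\|d\|_{Q(p)}\|z\|_{Q(p)}-\tfrac14\|z\|_{Q(p)}^2\le\big(9\alpha\|d\|_H\big)^2.$$

Therefore $G(x^+,\mu^+)\le263\alpha^4\le\alpha^2/100$.

*Case (R).* For $\nu\in[0,2]^m$ put $\Psi(\nu)=\Phi(\nu)+\sum_i\sqrt{\nu_i(2-\nu_i)}$. For every $z$,

$$F(z)-\Psi(\nu)=G(z,\nu)+\sum_iY(g_i(z),\nu_i).\tag{3.3}$$

By P3, $F(z)$ is the maximum of $L(z,\nu)+\sum_i\sqrt{\nu_i(2-\nu_i)}$ over $\nu\in[0,2]^m$. This expression is continuous, convex in $z$ and concave in $\nu$, and $\nu$ ranges over a compact convex set. The minimax theorem [19] therefore gives $\inf F=\sup\Psi$. The supremum is attained at some $\mu^+$, since $\Psi$ is upper semicontinuous.

Taking $(z,\nu)=(x,\mu)$ in (3.3) and using P3, we get
$$F(x)-\inf F\le\alpha^2/40+1.21(1.025\alpha)^2\le1.3\alpha^2.$$
So $\inf F$ is finite, a point $x^+$ as in (R) exists, and $F(x^+)-\inf F\le1.3\cdot10^{-5}\alpha^2$.

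Now (3.3) at $(x^+,\mu^+)$ and P3 give the last two inequalities of (3.2). At $(x,\mu^+)$ they give $\|\mu^+-\psi(t)\|\le1.62\alpha$. Hence $\|\psi(t^+)-\psi(t)\|\le1.63\alpha$.

If $|t_i^+|>0.8$ for some $i$, then P1 and the monotonicity of $\psi$ would give $|\psi(t_i^+)-\psi(t_i)|\ge0.004$, which is impossible. So P1 applies between $t_i$ and $t_i^+$, and $\|t^+-t\|\le3.7\alpha$. The first inequality of (3.2) follows, and the second then shows $\mu^+>0$. ∎

The next result shows that the algorithm produces an increasing sequence of lower bounds, whose increments are at least proportional to $\tau_k$.

**Proposition 3.1** *Assume H2. The algorithm is well defined, $\|t^k\|\le5\alpha$, and every $(x^k,\lambda^k,\tau_k)$ is $0$-admissible. The certificates are $\mu^0=\lambda^0$ and the vectors $\mu^k$ supplied by Lemma 3.1. The numbers $\ell_k=\Phi(\mu^k)-\alpha^2\tau_k$ satisfy*

$$\ell_{k+1}\ge\ell_k+\tfrac13\alpha^2\tau_k,\tag{3.4}$$

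$$L(x^{k+1},\lambda^k)\le\ell_k+2\alpha^2\tau_k.\tag{3.5}$$

*Proof.* Suppose the $k$-th triple is $0$-admissible and apply Lemma 3.1. Write
$$t=t^k,\quad\tau=\tau_k,\quad\rho=\|t\|/\alpha\le5,\quad z=\mu^k/\lambda^k,\quad z^+=\mu^{k+1}/\lambda^k,\quad r=\lambda^{k+1}/\lambda^k.$$

For $|s|\le5\alpha$ we have

$$|\psi(s)-1+s|\le s^2/2,\qquad|\sigma(s)-1+s|\le1.001s^2.\tag{3.6}$$

Consequently $|r_i-1|\le10^{-3}$ and
$$\|r-\psi(t)\|\le38\alpha^2+1.001\,\theta\sqrt m\le0.014\alpha.$$
Together with (3.2), this gives $\|\mu^{k+1}/\lambda^{k+1}-\mathbf 1\|\le0.024\alpha/0.999\le\alpha/40$. The first condition of (3.1) holds by Step 4. The third follows from (3.2) and $\tau_{k+1}\ge\tau/2$. So the next triple is $0$-admissible.

By (3.1), (3.2) and (3.6),
$$\|z^+-\mathbf 1+t\|\le0.012\alpha,\qquad\|z-z^+-t\|\le0.04\alpha.$$
Since $L(x^{k+1},\mu^{k+1})=L(x^{k+1},\mu^k)+\tau\langle z-z^+,t\rangle$, it follows that
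$$\Phi(\mu^{k+1})\ge\Phi(\mu^k)+\alpha^2\tau\,(\rho^2-0.04\rho-0.01).$$
Step 4 gives $\tau_{k+1}\le\tau\max\{0.5,\,1.001\rho\}$. Hence
$$\frac{\ell_{k+1}-\ell_k}{\alpha^2\tau}\ge\min\{\rho^2-0.04\rho+0.49,\ \rho^2-1.041\rho+0.99\}\ge\frac13,$$
which is (3.4).

For (3.5), we have
$$L(x^{k+1},\lambda^k)=L(x^{k+1},\mu^{k+1})+\tau\langle z^+-\mathbf 1,t\rangle\le\Phi(\mu^{k+1})+\alpha^2\tau\,(0.01+0.012\rho-\rho^2)$$
and
$$\Phi(\mu^{k+1})\le L(x^k,\mu^k)+\langle z-z^+,\lambda^kg(x^k)\rangle\le\Phi(\mu^k)+\alpha^2\tau\,(0.065+\rho).$$
As $0.075+1.012\rho-\rho^2\le1$, these two estimates give (3.5). ∎

In case (N), the proof of Lemma 3.1 gives $\mu^k$ explicitly from the Newton direction.

Under H1 and H2, define
$$B_k=f^*-\ell_k,\qquad y_k=\alpha^2\tau_k/B_k.$$
Weak duality gives $0<y_k\le1$. The initial value $B_0=f^*-\Phi(\lambda^0)+\Delta$ does not depend on $\alpha$.

**Proposition 3.2** *Assume H1 and H2. For all $j\ge1$, $0\le j'<j$ and $i=1,\dots,m$,*

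$$T_j\,\lambda_i^0g_i(\bar x^j)\ge-2,\tag{3.7}$$

$$T_j\big(f(\bar x^j)-f^*\big)\le\sum_{k<j}\kappa^k\Big(6\alpha\sqrt m-\frac{\alpha^2}{y_k}\Big),\tag{3.8}$$

$$1/T_j\le2\kappa^{1-j}B_j/\alpha^2,\tag{3.9}$$

$$B_j\le B_{j'}\exp\Big(-\frac{(j-j')^2}{3\sum_{k=j'}^{j-1}1/y_k}\Big).\tag{3.10}$$

*If H3 also holds, then*

$$T_j\big(f(\bar x^j)-f^*\big)\ge-2W.\tag{3.11}$$

*Proof.* Let $u^k=\mathbf 1/\lambda^k$. For both updates, $1/\sigma(t_i^k)\le1+t_i^k+\omega$. In the hyperbolic case this follows from P2. Therefore
$$(1+\theta)u^{k+1}\le(1+\omega)u^k+g(x^{k+1})/\tau_k.$$
Multiplying by $\kappa^k$ and summing gives
$$\sum_{k<j}\frac{\kappa^k}{\tau_k}g(x^{k+1})\ge(1+\omega)(\kappa^ju^j-u^0)\ge-2u^0.$$
Concavity of $g_i$ yields (3.7).

By (3.5) and $\sum_it_i^k\le5\alpha\sqrt m$,
$$f(x^{k+1})=L(x^{k+1},\lambda^k)+\tau_k\sum_it_i^k\le f^*-B_k+6\alpha\sqrt m\,\tau_k.$$
Convexity of $f$ yields (3.8).

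Inequality (3.9) follows from $T_j\ge\kappa^{j-1}/\tau_{j-1}$ and $\tau_{j-1}\le2\tau_j\le2B_j/\alpha^2$.

By (3.4), $B_{k+1}\le(1-y_k/3)B_k\le e^{-y_k/3}B_k$. The Cauchy–Schwarz inequality gives $(\sum y_k)(\sum1/y_k)\ge(j-j')^2$, with sums over $j'\le k<j$. This proves (3.10).

Finally, H3 gives $f(\bar x^j)-f^*\ge\langle\lambda^*,g(\bar x^j)\rangle$, so (3.7) implies (3.11). ∎

## 4 Complexity Results

We measure the error of a point by
$$E(x)=\max\big\{f(x)-f^*,\ -\lambda_1^0g_1(x),\dots,-\lambda_m^0g_m(x)\big\}.$$
In Theorems 4.1–4.3, $0<\varepsilon<B_0$ and $\mathcal L=\log(2mB_0/\varepsilon)$. All constants in $O(\cdot)$ are absolute. Every result holds for both forms of Step 2, so for quadratic data the iteration counts are counts of Newton steps.

We begin with the original multiplier formula.

**Theorem 4.1** *Assume H1, H2 and H3 with $W\le m$, which holds if $\lambda^0\ge\lambda^*$. Let $K\ge\max\{m,4\cdot10^6\}$ be an integer, and take $\sigma=\psi$, $\theta=0$, $\alpha=(26K)^{-1/2}$. Then*
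$$E(\bar x^K)\le200K^2B_0\exp\Big(-\frac1{750}\sqrt{K/m}\Big).$$
*In particular, a choice $K=O(m\mathcal L^2)$ gives $E(\bar x^K)\le\varepsilon$.*

*Proof.* Here $\alpha\le10^{-4}$ and $\omega=1/K$, so $1/3\le\kappa^k\le1$ for $k\le K$. Also $6\alpha\sqrt m\,K\le1.2\sqrt{mK}$. By (3.8) and (3.11),
$$\frac{\alpha^2}3\sum_{k<K}\frac1{y_k}\le2m+1.2\sqrt{mK}\le3.2\sqrt{mK}.$$
Thus $\sum_{k<K}1/y_k\le250K\sqrt{mK}$, and (3.10) gives $B_K\le B_0\exp(-\sqrt{K/m}/750)$.

By (3.9), $1/T_K\le156KB_K$. Inequalities (3.7) and (3.8) now give $E(\bar x^K)\le1.2K/T_K\le200K^2B_K$. ∎

A slight inflation of the multipliers removes the condition on $W$, and even the need for an optimal multiplier to exist. The parameters then no longer depend on the accuracy.

**Theorem 4.2** *Assume H1 and H2. Use either*

*(a) the hyperbolic update with $\alpha=10^{-4}/\sqrt m$, or*

*(b) the reciprocal update with $\alpha=10^{-4}$.*

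*In both cases take $\theta=\alpha/(100\sqrt m)$. Put $N=\lceil1/\theta\rceil$, and let $q\ge1$ be an integer.*

*(i) Let $\hat x$ have the least objective value among the points $\bar x^j$ with $qN\le j\le2qN$. Then*
$$E(\hat x)\le3600\,m\,\alpha^{-2}B_0\,e^{-q/2}.$$
*Hence $E(\hat x)\le\varepsilon$ after $O(m\mathcal L)$ iterations in case (a), and after $O(\sqrt m\,\mathcal L)$ iterations in case (b).*

*(ii) If H3 also holds and $q_0=\lceil2\log(1+W)\rceil$, then for every $j\ge(q_0+q)N$,*
$$f^*-\Phi(\mu^j)\le2^{-q}B_0,\qquad E(\bar x^j)\le3600\,m\,\alpha^{-2}\,2^{-q}B_0.$$

*Proof.* In both cases $\omega\le0.26\,\theta$ and $\theta\le10^{-6}$. Hence $e^{\theta/2}\le\kappa\le e^\theta$, $\kappa^N\le3$ and $\sum_{k<j}\kappa^k\le2\kappa^j/\theta$. Inequality (3.8) becomes

$$T_j\big(f(\bar x^j)-f^*\big)\le1200\,m\,\kappa^j-\alpha^2\sum_{k<j}\frac{\kappa^k}{y_k}.\tag{4.1}$$

Combining (4.1) and (3.7) with (3.9), we get

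$$f(\bar x^j)-f^*\le3600\,m\,\alpha^{-2}B_j,\qquad-\lambda_i^0g_i(\bar x^j)\le6\,\alpha^{-2}\kappa^{-j}B_j.\tag{4.2}$$

We claim that, for $j\ge N$,

$$T_j\big(f(\bar x^j)-f^*\big)\ge-100\,m\,\kappa^j\quad\Longrightarrow\quad B_j\le\tfrac12B_{j-N}.\tag{4.3}$$

Indeed, keeping only the last $N$ terms of the sum in (4.1) gives
$$\sum_{k=j-N}^{j-1}\frac1{y_k}\le\frac{3900\,m}{\alpha^2}=\frac{0.39}{\theta^2}\le0.39N^2.$$
Then (3.10) yields $B_j\le e^{-1/1.17}B_{j-N}\le B_{j-N}/2$.

(i) For $j\ge qN$ we have $\kappa^{-j}\le e^{-q/2}$ and $B_j\le B_0$. So (4.2) gives the required bound on the constraint violation at $\hat x$.

If $f(\hat x)\le f^*$, nothing remains to be proved. Otherwise (4.3) applies at $j=(q+1)N,\dots,2qN$, so $B_{2qN}\le2^{-q}B_0$. Since $f(\hat x)\le f(\bar x^{2qN})$, the bound follows from (4.2).

Finally, $N=O(m)$ in case (a) and $N=O(\sqrt m)$ in case (b), and $q=O(\mathcal L)$ suffices.

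(ii) For $j\ge q_0N$ we have $\kappa^j\ge1+W$. By (3.11), the premise of (4.3) holds at $j=(q_0+1)N,\dots,(q_0+q)N$. Thus $B_j\le2^{-q}B_0$ for all $j\ge(q_0+q)N$. Now use $f^*-\Phi(\mu^j)\le B_j$ and (4.2). ∎

The next theorem quantifies the benefit of good initial multipliers. Its bounds do not involve $m$ explicitly.

**Theorem 4.3** *Assume H1 and H2, and take $\theta=0$. For $\hat\lambda>0$ put*
$$D=\sum_{i=1}^m\Big(\frac{\hat\lambda_i}{\lambda_i^0}-1-\log\frac{\hat\lambda_i}{\lambda_i^0}\Big),\qquad\mathcal L_0=\log(B_0/\varepsilon).$$
*Then $\max_{k\le K}\Phi(\mu^k)\ge\Phi(\hat\lambda)-\varepsilon$ in each of the following cases:*

*(a) the hyperbolic update, with $\alpha=(26K)^{-1/2}$ and $K>\max\{4\cdot10^6,\ 624(D+4)\mathcal L_0\}$;*

*(b) the reciprocal update, with $\alpha=10^{-4}$ and $K>84\mathcal L_0+10^4\sqrt{3D\mathcal L_0}$.*

*Proof.* Suppose the conclusion fails. Then $\hat B_k=\Phi(\hat\lambda)-\ell_k$ satisfies $\varepsilon+\alpha^2\tau_k\le\hat B_k\le B_0$ for $k\le K$. Put $\hat y_k=\alpha^2\tau_k/\hat B_k$. The proof of (3.10) applies to these quantities and gives

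$$K^2\le3\mathcal L_0\sum_{k<K}1/\hat y_k.\tag{4.4}$$

Define $D_k$ as $D$, with $\lambda^k$ in place of $\lambda^0$, and put $v=\hat\lambda/\lambda^k$. By P2 and (3.6),
$$D_{k+1}-D_k=\sum_i\Big[v_i\Big(\frac1{\sigma(t_i^k)}-1\Big)+\log\sigma(t_i^k)\Big]\le\langle v-\mathbf 1,t^k\rangle+\omega\max_iv_i+26\alpha^2.$$
Since $s\ge2\log s$ for $s>0$, we have $\max_iv_i\le2D_k+2$. By (3.5),
$$\langle v-\mathbf 1,t^k\rangle=\frac{L(x^{k+1},\lambda^k)-L(x^{k+1},\hat\lambda)}{\tau_k}\le2\alpha^2-\frac{\alpha^2}{\hat y_k}.$$
Therefore
$$0\le D_{k+1}\le(1+2\omega)D_k+2\omega+28\alpha^2-\alpha^2/\hat y_k.$$

In case (a), $\omega=1/K$. Divide by $(1+2/K)^{k+1}\in[1,8]$ and sum over $k<K$. This gives $\sum_{k<K}1/\hat y_k\le208K(D+4)$.

In case (b), $\omega=0$, and summation gives $\sum_{k<K}1/\hat y_k\le28K+D/\alpha^2$.

In each case, (4.4) contradicts the choice of $K$. ∎

We now return to the hyperbolic formula and multiply it by a constant. By P4, the factor $\varphi^2$ makes the new complementarity products insensitive, to first order, to the old ones. HALA then follows the central path, although $L_H$ contains no barrier.

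**Theorem 4.4** *Let $\alpha=10^{-4}$, and let $(x^0,\lambda^0,\tau_0)$ be $a_*$-admissible. Starting from this triple, keep Step 2 and replace Steps 3 and 4 by*

$$\lambda^{k+1}=\varphi^2\,\lambda^k\,\psi(t^k),\qquad\tau_{k+1}=\frac{\tau_k}{1+\alpha/\sqrt m}.\tag{4.5}$$

*Then every $x^k$ is strictly feasible, and*
$$f(x^k)-f^*\le m\,\tau_0\,(1+\alpha/\sqrt m)^{-k}.$$

*Proof.* Suppose the $k$-th triple is $a_*$-admissible, and apply Lemma 3.1. By P4,
$$\|\chi(t^k)-a_*\mathbf 1\|\le4\|t^k-a_*\mathbf 1\|^2\le100\alpha^2.$$
Since $\lambda^{k+1}g(x^{k+1})/\tau_{k+1}=(1+\alpha/\sqrt m)\chi(t^k)$, this vector is within $101\alpha^2+a_*\alpha\le\alpha$ of $a_*\mathbf 1$.

Moreover,
$$\frac{\mu^{k+1}}{\lambda^{k+1}}-\psi(a_*)\mathbf 1=\frac{\psi(a_*)}{\psi(t^k)}\Big(\frac{\mu^{k+1}}{\lambda^k}-\psi(t^k)\Big)$$
has norm at most $\alpha/40$, by P1 and (3.2). The third condition of (3.1) follows from (3.2) and $\tau_{k+1}\ge\tau_k/2$. By induction, all the triples are $a_*$-admissible.

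In particular, $0.78\le\lambda_i^kg_i(x^k)/\tau_k\le0.79$ and $0<\mu_i^k/\lambda_i^k\le0.39$. Thus $x^k$ is strictly feasible, and
$$f(x^k)-f^*\le f(x^k)-\Phi(\mu^k)=G(x^k,\mu^k)+\langle\mu^k,g(x^k)\rangle\le m\tau_k.\qquad∎$$

The usual big-$M$ construction supplies an explicit starting triple.

**Corollary 4.1** *Suppose the ball $\|x-x^0\|\le R$, with $R>0$, contains a solution of (P). Let $A\ge2$ be an upper bound for $m$, $R$, $\|g(x^0)\|$, $\|\nabla f(x^0)\|$, all $\|\nabla g_i(x^0)\|$, and the oscillation of $f$ on the ball. For $\varepsilon\in(0,1]$ put $M=2A/\varepsilon$, and consider*

$$\min\big\{f(x)+M\xi\ \big|\ g_i(x)+\xi\ge0\ (i=1,\dots,m),\ \ \xi\ge0,\ \ R^2-\|x-x^0\|^2\ge0\big\}.\tag{4.6}$$

*Apply the method of Theorem 4.4 to (4.6), which has $m+2$ constraints, from the starting triple given in the proof. After $k=O(\sqrt m\log(A/\varepsilon))$ iterations, $f(x^k)\le f^*+\varepsilon$ and $g_i(x^k)\ge-\varepsilon$ for all $i$.*

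*Proof.* Put $\xi^0=16A^3/\alpha$ and $Z=M\xi^0/(m+1)$. Let $\mu_i=M/(m+1)$ for the first $m+1$ constraints and $\mu_{m+2}=Z/R^2$. Start from $(x^0,\xi^0)$ with $\lambda^0=\varphi^2\mu$ and $\tau_0=\varphi^{5/2}Z$.

The scaled constraint values in (3.1) equal $a_*(1+g_i(x^0)/\xi^0)$ for $i\le m$, and $a_*$ for the other two constraints. Also $\mu/\lambda^0=\psi(a_*)\mathbf 1$. So the first two conditions of (3.1) hold.

The Lagrangian of (4.6) at $\mu$ does not depend on $\xi$, and it is strongly convex in $x$ with modulus $2Z/R^2$. Its gradient $v$ at $x^0$ satisfies $\|v\|\le2AM$, so $Z\ge8A^2M/\alpha\ge4R\|v\|/\alpha$. The gap $G$ is therefore at most
$$R^2\|v\|^2/(4Z)\le\alpha^2Z/64\le\alpha^2\tau_0/40.$$
Thus the starting triple is $a_*$-admissible.

The optimal value of (4.6) is at most $f^*$, and $\tau_0=O(A^4/\varepsilon)$. After the stated number of iterations, Theorem 4.4 gives a feasible point of (4.6) with $f(x^k)+M\xi^k\le f^*+\varepsilon$. Hence $f(x^k)\le f^*+\varepsilon$ and $M\xi^k\le A+\varepsilon\le2A$. It follows that $g_i(x^k)\ge-\xi^k\ge-\varepsilon$. ∎

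## 5 Illustration

**Example 5.1** (fixed penalty parameter) Apply HALA as in [7], with exact minimization and fixed $\tau$, to $\min\{x^2/2\mid x\ge0\}$. Then
$$x^{k+1}=\lambda^{k+1}=\lambda^k\psi(\lambda^k\lambda^{k+1}/\tau)\in(0,\lambda^k).$$
Since $\psi(s)\ge1-s$ for $s\ge0$, we get $1/\lambda^{k+1}\le1/\lambda^k+\lambda^k/\tau$. Squaring gives
$$(\lambda^{k+1})^{-2}\le(\lambda^k)^{-2}+2/\tau+(\lambda^0/\tau)^2.$$
So $f(x^k)-f^*\ge c/k$ for some $c=c(\tau,\lambda^0)>0$. A run with fixed $\tau$ therefore needs at least $c/\varepsilon$ iterations, even on this problem.

**Example 5.2** (linear and quadratic programming) Consider a solvable linear or convex quadratic program with linear constraints and rational data of bit size $b$. Once the active set is fixed, the KKT conditions form a system of linear equations and inequalities. By Cramer's rule there is a KKT pair of norm at most $R=2^{O(b)}$ (see [14] for such estimates).

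Append the constraint $R^2-\|x\|^2\ge0$, and take $x^0=0$ and $\lambda^0=R\mathbf 1$. Then H1–H3 hold with $W\le m$, and we may choose $\Delta\ge 1$ so that $B_0=2^{O(b)}$. For $\varepsilon<1$, Theorem 4.1 shows that the original multiplier formula reaches accuracy $\varepsilon$ in
$$O\big(m\,(b+\log(1/\varepsilon))^2\big)$$
Newton steps. The variants in Theorem 4.2(b) and Corollary 4.1 need $O\big(\sqrt m\,(b+\log(1/\varepsilon))\big)$ Newton steps.

## 6 Conclusions

- With a variable penalty parameter and large enough initial multipliers of finite dual value, HALA needs polynomially many Newton steps on convex problems that have quadratic data and an optimal multiplier.
- Two simple changes of the multiplier formula give the order $\sqrt m$. One of them requires only H1 and H2, and uses no auxiliary problem or centering phase.
- For general convex data, the same bounds count fixed-factor reductions of the subproblem gap. We do not bound the cost of those reductions.
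- The analysis assumes exact arithmetic. Its constants were chosen to keep the proofs short and are not meant for computation.

## 7 Future Work

⋆ We do not know whether the bound $O(m\mathcal L^2)$ is tight for the original formula on linear programs.

⋆ It would be useful to extend the one-step property of Lemma 3.1 to semidefinite constraints and to nonquadratic data.
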